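# Limits of improvement for the √N finite size effects on the ferromagnetic boundaries of Derrida's model

Claude

*Autonomous unpublished manuscript*

PACS 05.50.+q, 75.10.Nr

**Abstract**

On the ferromagnetic boundaries of Derrida's model the mean of $\ln Z$ has a correction of order $\sqrt N$. We ask how far it can be lowered by correlating the Gaussian energy levels, keeping their number and variance fixed and the ferromagnetic bias proportional to the covariance. On the paramagnetic boundary and at the multicritical point the gain is at most exponentially small. On the spin-glass boundary the amplitude can be lowered for $T<T_c/2$, to the Gaussian isoperimetric function of $T/T_c$. Among models without disorder chaos at the multicritical point this value is optimal, and the amplitude cannot be lowered for $T\ge T_c/2$. These include all ultrametric models and all models with finitely many phases at that point. Without this assumption we prove a lower bound which is asymptotically sharp as $T\to T_c$ and as $T\to0$.

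&nbsp;

Zamolodchikov's $C$-theorem [1], and Kutasov's proposal for 2d gravity [2], suggest that subleading terms of $\ln Z$ obey extremal principles. Saakian [3] tested this on the random energy model (REM) [4] with one ferromagnetic level. He compared points of its phase diagram and concluded that the multicritical point is not extremal. He also found an anomalous term of order $\sqrt N$ wherever the ferromagnetic (FM) phase borders the spin-glass (SG) or paramagnetic (PM) phase. See also [5], and [6] for such a term in random field models.

Here we fix the point and vary the model. Do independent levels give the smallest anomalous term?

The closest results come from the reading of these models as codes [7]. Orthogonal signals minimize the decoding error asymptotically [8], and Mulgund [9] has proved that the regular simplex minimizes it exactly. The concavity of mutual information [10] controls $\ln Z$ on the Nishimori line [11], and will settle the multicritical point for us. The two boundaries lie off that line. Slepian's comparison does not apply there, because correlations lower the random part of $\ln Z$ but raise the ferromagnetic part. We know of no earlier solution of the extremal problem on either boundary.

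A *model* is a list of $M=2^N$ unit vectors $e_1,\dots,e_M$ in a Euclidean space of any dimension, with repetitions allowed. Put $R_{ij}=e_i\cdot e_j$. Choose the ferromagnetic level $w$ uniformly, and let $g$ be an independent standard Gaussian vector. With $B=1/T$, define

$$E_j=-J_0NR_{jw}-\sqrt{N/2}\;e_j\cdot g,\qquad Z=\sum_je^{-BE_j},\qquad \Delta=\mathbb E\ln Z-J_0BN. \tag{1}$$

Orthonormal vectors give the REM of [3]. The class also contains every Ising Hamiltonian $-\sum_AJ_A\sigma_A$, $\sigma_A=\prod_{i\in A}\sigma_i$, with independent Gaussian couplings of mean $J_0Nc_A$ and variance $Nc_A/2$, where $\sum_Ac_A=1$. For these take $e_\sigma=(\sqrt{c_A}\,\sigma_A)_A$. By gauge invariance the choice of $w$ does not matter.

With $B_c=1/T_c=2\sqrt{\ln2}$, the two boundaries are

$$\text{FM–SG: } J_0=\sqrt{\ln2},\ B>B_c;\qquad \text{FM–PM: } J_0B=B^2/4+\ln2,\ 0<B<B_c. \tag{2}$$

They meet at the multicritical point $B=B_c$. On both, $J_0BN$ is the bulk value of $\ln Z$ for the REM. We use the notation

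$$\beta=B\sqrt{N/2},\qquad s=J_0\sqrt{2N},\qquad y=se_w+g,\qquad G=e_w\cdot g,\qquad g^\perp=g-Ge_w .$$

Thus $Z=\sum_je^{\beta e_j\cdot y}$, and $G$ is a standard Gaussian independent of $(w,g^\perp)$. Write $x_\pm=\max(\pm x,0)$. Let $\varphi$ and $\Phi$ be the Gaussian density and distribution function. The isoperimetric function $I$ is defined by $I(\Phi(z))=\varphi(z)$ and $I(0)=I(1)=0$. The anomalous term of [3] is $B\sqrt N/(2\sqrt\pi)=I(1/2)\,\beta$.

One of our bounds assumes the absence of disorder chaos, formulated as in [12]. Let $g_t$ be a stationary Ornstein–Uhlenbeck process of standard Gaussian vectors, with correlation $e^{-|t-t'|}$, independent of $w$. Let $m(g)$ be the thermal mean of $e_j$ at the multicritical point. A sequence of models is *stable* if

$$\mathbb E|m(g_t)-m(g_0)|^2\to0\quad\text{for } t=N^{-1/2}. \tag{3}$$

For $t=o(N^{-1/2})$ this holds for every sequence, as we shall see.

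**Theorem 1.** *Fix a point of the FM–SG line. Put $b=B/B_c>1$ and $p=\min(1/2,1/b)$.*

*(a) A REM on $N-K$ spins together with $K$ free spins has $\Delta\le I(p)\beta+O(1)$, for a suitable $K=O(\sqrt N)$.*

*(b) Every sequence of models satisfies*

$$\liminf_{N\to\infty}\frac\Delta\beta\ \ge\ a(b):=\int_0^1I\!\left(pb\Big[1-\Big(\frac{b-1}{b-1+x}\Big)^2\Big]\right)dx .$$

*Moreover $a(b)/I(p)\to1$ as $b\to1$ and as $b\to\infty$.*

*(c) If a sequence has $\Delta/\beta\to I(1/2)$ at the multicritical point, it has the same limit at every $b>1$.*

*(d) Every stable sequence satisfies $\liminf\Delta/\beta\ge I(p)$.*

*(e) A sequence is stable if it is ultrametric: $R_{ik}\ge\min(R_{ij},R_{jk})$ for all $i,j,k$. It is also stable if it has finitely many phases at the multicritical point. By this we mean that, for $j$ drawn from the Gibbs measure there, the distance from the magnetization $R_{jw}$ to some fixed finite set tends to zero in probability.*

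The models in (a) are ultrametric. So the least amplitude among stable models is exactly $I(p)$, and the REM attains it if and only if $B\le2B_c$. We have not removed stability from (d), and we know of no unstable sequence. For unrestricted models the least amplitude is located only between $a(b)$ and $I(p)$. Their ratio is about $0.91$, $0.86$ and $0.90$ at $b=3/2$, $2$ and $3$.

**Theorem 2.** *Fix a point of the FM–PM line. For some $c>0$, both $\Delta_{\rm REM}$ and the infimum of $\Delta$ over all models equal*

$$\mathbb E\ln(1+e^{\beta G})+O(e^{-cN}). \tag{4}$$

*At the multicritical point every model has $\Delta\ge\Delta_{\rm REM}-\ln M/(M-1)$.*

&nbsp;

We begin with the FM–SG line, where $s^2=2\ln M$ and $\beta=bs$. Put

$$v_j=s\,e_j\cdot y-s^2,\qquad \ell=\ln\sum_je^{v_j},\qquad \pi_b(j)=\frac{e^{bv_j}}{\sum_ie^{bv_i}},\qquad f_b=-\ln\pi_b(w).$$

Since $v_w=sG$, the correction is $\Delta_b=\mathbb Ef_b=\mathbb E\ln\sum_je^{bv_j}$. The value $b=1$ corresponds to the multicritical point.

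For the example (a), define $k\ge0$ by $\Phi(-k)=p$, and let $K=\lceil ks/\ln2\rceil$. Take $2^{N-K}$ orthonormal vectors, each repeated $2^K$ times. If $\sum'$ runs over distinct vectors, then

$$\ln\sum_je^{bv_j}\le K\ln2+b\ln{\sum_j}'e^{v_j}.$$

Each term of $\sum'$ other than $e^{sG}$ is independent of $G$ and has mean $1/M$. Jensen's inequality gives

$$\Delta_b\le K\ln2+b\,\mathbb E\ln(e^{sG}+e^{-ks})\le ks+bs\,[\varphi(k)-kp]+(b+1)\ln2. \tag{5}$$

Since $k(1-bp)=0$, this proves (a).

The example explains the threshold. A free spin always adds $\ln2$ to $\ln Z$. It also halves the number of distinct levels, which removes $b\ln2$ from the glassy contribution. That contribution dominates with probability $1/2$, so the first free spins pay when $b>2$.

For the lower bounds we need several facts valid in every model. The density of $y$ relative to the standard Gaussian law is $e^\ell$, and $\pi_1$ is the conditional law of $w$ given $y$. Write $\langle\cdot\rangle_b$ for the average over $\pi_b$. We have $\mathbb Ee^{-\ell}=1$, and $\langle v\rangle_b\ge\langle v\rangle_1=s\,\mathbb E[G|y]$. Hence

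$$\mathbb E\,\ell_-\le1,\qquad \mathbb E(\langle v\rangle_b)_-\le s. \tag{6}$$

Let $\mathbb E_\theta$ denote the expectation when $G$ is given mean $\theta$. Then $\mathbb E_\theta f_b$ is the conditional entropy of $w$ given $y$, plus the mean relative entropy of the true conditional law with respect to $\pi_b$. The second term is nonnegative. For $b=1$ the chain rule bounds it by the relative entropy of the joint laws of $(w,y)$, which is $\theta^2/2$. Therefore

$$\mathbb E_\theta f_b\ge\mathbb E_\theta f_1-\theta^2/2,\qquad\text{and in particular } \Delta_b\ge\Delta_1. \tag{7}$$

Put

$$m=\langle e_j\rangle_1,\qquad m_b=\langle e_j\rangle_b,\qquad q=m\cdot e_w,\qquad r=m_b\cdot e_w .$$

Let $\Sigma$ be the covariance matrix of $e_j$ under $\pi_1$, so that $\nabla m=s\Sigma$. Integrating by parts in $G$, and then conditioning on $y$, we get

$$\mathbb E\big[G\,|e_w-m|^2\big]=-2s\,\mathbb E\big[(e_w-m)\cdot\Sigma e_w\big]=-2s\,\mathbb E\operatorname{tr}\Sigma^2 .$$

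This is a form of the known formula for the derivative of the mean square error [10,13]. The left side is at least $-4\mathbb EG_-\ge-2$, so $\mathbb E\operatorname{tr}\Sigma^2\le1/s$ and $\mathbb E\|\Sigma\|\le s^{-1/2}$.

Write $X\simeq Y$ when $\mathbb E|X-Y|\to0$. Let $u$ be a random vector with $|u|\le1$ which is conditionally independent of $w$ given $y$. Then $u\cdot(e_w-m)$ has mean square $\mathbb E\,u\cdot\Sigma u$. Similarly, for $j$ drawn from $\pi_1$, the mean square of $R_{jw}-q$ is $\mathbb E\,e_w\cdot\Sigma e_w$. Thus

$$u\cdot e_w\simeq u\cdot m,\qquad q\simeq|m|^2,\qquad r\simeq m_b\cdot m,\qquad R_{jw}\simeq q. \tag{8}$$

This argument did not use $s^2=2\ln M$. It applies to $m=\mathbb E[e_w|y]$ at any signal strength tending to infinity.

We now reduce the problem to one variable. Pass to a subsequence on which $\Delta_b/s$ tends to its lower limit, which we may assume finite. By (7), $\Delta_1=O(s)$ as well. Define

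$$F_b(z)=s^{-1}\,\mathbb E[f_b\,|\,G=z],\qquad\text{so that}\qquad F_b'(z)=-b\,\big(1-\mathbb E[r\,|\,G=z]\big).$$

Define $F_1$ in the same way, with $q$ in place of $r$. Both functions are nonnegative, convex, nonincreasing and uniformly Lipschitz. They are bounded at $0$ by Jensen's inequality. On a further subsequence they converge locally uniformly, their Gaussian averages converge, and their derivatives converge almost everywhere.

From now on $F_1$ and $F_b$ denote the limits. The functions $\bar q=1+F_1'$ and $\bar r=1+F_b'/b$ are the limits of $\mathbb E[q|G=z]$ and $\mathbb E[r|G=z]$. Both are at most $1$, and $\bar q\ge0$ by (8).

Put $\kappa=F_1(+\infty)\ge0$. Dividing (7) by $s$, and letting first $N$ and then $\theta$ tend to infinity, gives $F_b(+\infty)\ge\kappa$. Since $\ell=f_1+sG$, (6) gives $F_1(z)+z\ge0$ for all $z$. As $z\to-\infty$ this becomes

$$\kappa\ge\int(\bar q-1_{z>0})\,dz,$$

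where the integral converges absolutely. Finally,

$$\lim\Delta_b/s=\mathbb EF_b(G)=F_b(+\infty)+b\int(1-\bar r)\,\Phi\,dz .$$

Since $\kappa/b\ge p\kappa$, we obtain

$$\lim\frac{\Delta_b}\beta\ge\int\big[\,p\,(\bar q-1_{z>0})+(1-\bar r)\,\Phi\,\big]\,dz. \tag{9}$$

Suppose that $\bar q\ge Q(\bar r_+)$ almost everywhere, for a smooth $Q$ on $[0,1]$ with $Q(0)=0$, $Q(1)=1$ and $0\le pQ'\le1$. Then $p\bar q\ge\int_0^{\bar r_+}pQ'\,dx$ and $(1-\bar r)\Phi\ge\int_{\bar r_+}^1\Phi\,dx$. So the integrand in (9) is at least

$$\int_0^1\big[\min(pQ'(x),\Phi(z))-pQ'(x)1_{z>0}\big]\,dx .$$

The bracket is bounded in modulus by $\Phi(-|z|)$, so we may exchange the integrals. For $h=\Phi(z_0)$ we have

$$\int[\min(h,\Phi)-h1_{z>0}]\,dz=\int_{-\infty}^{z_0}\Phi\,dz-hz_0=I(h).$$

We conclude that

$$\bar q\ge Q(\bar r_+)\quad\Longrightarrow\quad\lim\frac{\Delta_b}\beta\ge\int_0^1I\big(pQ'(x)\big)\,dx. \tag{10}$$

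It remains to limit how much the magnetization can grow on cooling.

Take first an arbitrary sequence. Let $\chi\ge0$ be smooth and compactly supported, with $\mathbb E\chi(G)=1$. Integration by parts gives

$$\mathbb E[\chi(G)\,m_b\cdot g]=\mathbb E[\chi'(G)\,r]+bs\,\mathbb E[\chi(G)(1-|m_b|^2)].$$

On the other hand $m_b\cdot g=s(1-r)+\langle v\rangle_b/s$. By (6),

$$\mathbb E[\chi|m_b|^2]\le1-\mathbb E[\chi(1-r)]/b+O(1/s).$$

By (8) and the Cauchy–Schwarz inequality, $(\mathbb E[\chi r])^2\le\mathbb E[\chi q]\,\mathbb E[\chi|m_b|^2]+o(1)$. Let $N\to\infty$, and then concentrate $\chi$ at a common continuity point of $\bar q$ and $\bar r$. We find

$$\bar r^{\,2}\le\bar q\,(b-1+\bar r)/b\quad\text{almost everywhere.} \tag{11}$$

So (10) applies with $Q(x)=bx^2/(b-1+x)$, whose derivative is $b[1-(b-1)^2/(b-1+x)^2]$. This gives the bound $a(b)$.

As $b\to1$ we have $Q'(x)\to1$ for $x>0$. As $b\to\infty$ we have $Q'(x)\to2x$, and then $I(pQ')/I(p)\to2x$, because $I(h)\sim h\sqrt{2\ln(1/h)}$ for small $h$. The ratio $I(pQ')/I(p)$ never exceeds $2$, since $Q'\le2$ and $I$ is concave and increases on $[0,1/2]$. Dominated convergence completes (b).

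For (c), the inequality $f_b\le bf_1$ gives $\limsup\Delta_b/\beta\le I(1/2)$. We know that $F_1(z)\ge z_-$, and by hypothesis $\mathbb EF_1(G)=\mathbb EG_-$. Hence $F_1(z)=z_-$. So $\bar q=0$ for $z<0$, and by (11) also $\bar r=0$ there. It follows that $\lim\Delta_b/\beta\ge\int_{-\infty}^0\Phi\,dz=I(1/2)$, which proves (c). The REM satisfies the hypothesis, by (6) and the bound $\Delta_1\le\mathbb E\ln(1+e^{sG})$. This recovers the amplitude of [3].

Take next a stable sequence. We show that its magnetization cannot grow on cooling at all. The method is to resample a little of the disorder, in the spirit of stochastic stability [14].

Fix an integer $n$ and put $t=n/\sqrt N$, $\rho=e^{-t}$. Take $g=g_t=\rho g_0+\sqrt{1-\rho^2}\,\xi$, where $\xi$ is a standard Gaussian vector independent of $(w,g_0)$. Mark by a prime the quantities computed from $g_0$. Applying (3) $n$ times gives $\mathbb E|m-m'|^2\to0$. Set

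$$\lambda=(1-\rho)s^2,\qquad \alpha=s\sqrt{1-\rho^2}/\rho .$$

Then $\lambda\sim ns\sqrt{2\ln2}$ and $\alpha^2/2\sim\lambda$. By the definition of $v_j$,

$$v_j'+\alpha\,e_j\cdot\xi=[v_j+\lambda(1-R_{jw})]/\rho. \tag{12}$$

Consider the sum

$$S=\sum_j\exp\Big[v_j'+\alpha(e_j-m')\cdot\xi-\frac{\alpha^2}2|e_j-m'|^2\Big].$$

Its mean over $\xi$ is $e^{\ell'}$. By Jensen's inequality and (6),

$$\mathbb E(\ln S)_+\le\mathbb E\ln(1+e^{\ell'})\le\Delta_1+2 .$$

Also $\ln S$ is at least every one of the exponents, and hence at least their average over $\pi_b$. By (12),

$$\ln S\ge\frac{\langle v\rangle_b+\lambda(1-r)}\rho-\alpha\,m'\cdot\xi-\frac{\alpha^2}2\big(1-2m_b\cdot m'+|m'|^2\big).$$

Stability and (8) show that the last bracket is $\simeq1-2r+q$. Divide by $\lambda$, and use (6) and $\mathbb E|m'\cdot\xi|\le1$. This gives

$$\mathbb E(r-q)_+\le\frac{\Delta_1+2+s/\rho+\alpha}\lambda+o(1)\le\frac{\rm const}n+o(1), \tag{13}$$

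with a constant independent of $n$. Since $n$ is arbitrary, $\bar r\le\bar q$. Now (10) with $Q(x)=x$ proves (d).

Let us verify stability in the two cases of (e). The Hermite expansion gives, for any Lipschitz function $D$,

$$\mathbb E|D(g_t)-D(g_0)|^2\le2t\,\mathbb E|\nabla D|^2. \tag{14}$$

For $D=m$ the right side is $2ts^2\,\mathbb E\operatorname{tr}\Sigma^2\le2ts$. This justifies the remark after (3).

The magnetization $q$ is insensitive to much larger perturbations. For fixed $w$, the function $\ell/s$ of $g$ is convex and 1-Lipschitz, and its derivative along $e_w$ is $q$. The quotient $D(g)=[\ell(g+\delta e_w)-\ell(g)]/(s\delta)$ therefore lies between $q(g)$ and $q(g+\delta e_w)$. The laws of $g$ and $g+\delta e_w$ are within $\delta/\sqrt{2\pi}$ in total variation, so $\mathbb E|D-q|\le\delta$. Since $|\nabla D|\le2/\delta$ and $\delta>0$ is arbitrary, (14) gives

$$q(g_t)\simeq q(g_0)\quad\text{whenever } t\to0. \tag{15}$$

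Like (8), this also holds at other signal strengths.

In an ultrametric model, draw $j$ and $j'$ independently from the measures $\pi_1$ belonging to $g_t$ and $g_0$. By (8) and (15),

$$m\cdot m'=\langle R_{jj'}\rangle\ge\langle\min(R_{jw},R_{j'w})\rangle\simeq q\simeq|m|^2\simeq|m'|^2 .$$

This proves (3).

Suppose instead that the magnetization approaches a finite set, and let $d>0$ be a lower bound for the gaps in that set. Fix $n$, and put $\tau=1/(2n\sqrt N)$ and $\tilde s=se^{-\tau}$. Then $s-\tilde s\le1/n$. For $0\le i\le2n$ define

$$y_i=\begin{cases}se_w+g_{i\tau},& i\text{ even},\\ \tilde se_w+g_{i\tau},& i\text{ odd},\end{cases}\qquad m^{(i)}=\mathbb E[e_w|y_i],\qquad q_i=m^{(i)}\cdot e_w .$$

By (15), $q_i\simeq q_0$ for even $i$ and $q_i\simeq q_1$ for odd $i$. For even $i$, the vector $y_{i\pm1}$ equals $e^{-\tau}y_i$ plus a noise independent of $(w,y_i)$. So (8) applies with $u=m^{(i\pm1)}$, and

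$$|m^{(i)}-m^{(i\pm1)}|^2\simeq q_0-q_1. \tag{16}$$

The least mean square error in estimating $e_w$ from $y_i$ is $1-\mathbb Eq_i$. Apply to $y_1$ the estimator which is optimal for $y_0$. Its squared error is at most $4$, so the total variation bound gives

$$\mathbb E(q_0-q_1)\le4(s-\tilde s)/\sqrt{2\pi}\le2/n .$$

Next compare the laws of $(w,y,j)$ at the strengths $\tilde s$ and $s$, with $j$ drawn from the respective conditional law of $w$ given $y$. By the chain rule, the relative entropy of the first with respect to the second is at most $(s-\tilde s)^2\le1$. Events of vanishing probability at $s$ therefore have vanishing probability at $\tilde s$. By (8), both $q_0$ and $q_1$ approach the finite set.

By (16), any limit law of $q_0-q_1$ is then carried by $\{0\}\cup[d,2]$, and it gives $[d,2]$ a mass at most $2/(nd)$. On the event $|q_0-q_1|<d/2$, all $2n$ increments in (16) tend to zero in probability. Hence

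$$\limsup_{N\to\infty}\mathbb E|m^{(2n)}-m^{(0)}|^2\le8/(nd).$$

The expectation on the left is the one in (3), and it does not depend on $n$. This completes the proof of Theorem 1.

&nbsp;

We turn to the FM–PM line. Here $\beta s=\beta^2/2+\ln M$, and both $\beta$ and $\gamma=s-\beta$ are positive multiples of $\sqrt N$. Below, $c>0$ depends only on $B$ and may change from line to line. Put

$$L(y)=Ze^{-\beta s}=\frac1M\sum_je^{\beta e_j\cdot y-\beta^2/2},$$

and let $L^\circ$ be the same sum without the term $j=w$. Then

$$\Delta=\mathbb E\ln\big(e^{\beta G}+L^\circ(se_w+g)\big).$$

For the REM, $\mathbb E[L^\circ|G]\le1$, and so $\Delta_{\rm REM}\le\mathbb E\ln(1+e^{\beta G})$.

For an arbitrary model define $h(z)=\mathbb E\ln L^\circ(ze_w+g^\perp)$. This function is convex and $\beta$-Lipschitz. The map $x\mapsto\ln(e^{\beta G}+e^x)$ is convex, increasing and 1-Lipschitz, so

$$\Delta\ge\mathbb E\ln\big(e^{\beta G}+e^{h(s+G)}\big)\ge\mathbb E\ln(1+e^{\beta G})-\mathbb E\,h(s+G)_-. \tag{17}$$

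We bound $h$ from below near $s$ by extrapolating from the points $0$ and $\beta$. At $0$, Jensen's inequality gives

$$h(0)\le\mathbb Eh(G)\le\ln\mathbb EL(g)=0 .$$

For $y=\beta e_w+g$, the density of $y$ relative to the standard Gaussian law is $L$. Hence $\mathbb E\ln L\ge0$ and $\mathbb P(L<\epsilon)\le\epsilon$. The term $j=w$ now equals $e^{\beta(G-\gamma)}$. Its share of $L$ is at most $e^{-\beta\gamma/4}$, unless $G>\gamma/2$ or $L<e^{-\beta\gamma/4}$. These exceptions have probability $O(e^{-cN})$. On them we use

$$\ln(L/L^\circ)\le\ln\big(1+e^{\beta(e_w-e_j)\cdot y}\big)$$

for one fixed $j\ne w$. The right side has $L^2$ norm $O(N)$. Thus

$$\mathbb Eh(\beta+G)\ge-O(e^{-cN}). \tag{18}$$

Let $|z-s|\le\gamma/2$. Put $x=\beta+G$, and let $x^*$ be the point of $[0,z]$ nearest to $x$. Convexity and $h(0)\le0$ give

$$h(x)\le\frac{x^*}z\,h(z)+\beta|x-x^*| .$$

Here $\mathbb Ex^*/z$ is bounded away from zero, and $\mathbb E|x-x^*|=O(e^{-cN})$. Taking expectations and using (18), we get $h(z)\ge-O(e^{-cN})$, uniformly in these $z$. The Lipschitz property then yields

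$$\mathbb E\,h(s+G)_-\le O(e^{-cN})+\beta\,\mathbb E(|G|-\gamma/2)_+=O(e^{-cN}).$$

All the bounds are uniform over models, so (17) proves (4).

Formula (4) determines every order of the expansion in $N^{-1/2}$. It begins with $B\sqrt N/(2\sqrt\pi)+O(N^{-1/2})$. In particular the constant term printed in [3] for this line is absent.

&nbsp;

There remains the multicritical point. We use the following theorem [10]: if a random vector $X$ takes finitely many values and $g$ is an independent standard Gaussian vector, then the mutual information $\mathcal I(\Gamma)$ between $X$ and $\Gamma^{1/2}X+g$ is a concave function of the positive semidefinite matrix $\Gamma$.

Let $X$ be the $w$-th coordinate vector of $\mathbb R^M$. Then $\Delta$, the conditional entropy of $w$ given $y$, equals $\ln M-\mathcal I(s^2R)$. By concavity, averaging $R$ over permutations of the levels cannot decrease $\mathcal I$. The averaged matrix has a common off-diagonal entry $\bar R\ge-1/(M-1)$. The information depends only on the distances between the signals, so it equals that of the REM with $s^2$ replaced by $(1-\bar R)s^2$.

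For the REM, $\mathcal I$ is a concave, nonnegative function of $s^2$ vanishing at $0$, and hence nondecreasing. Therefore

$$\mathcal I(s^2R)\le\frac M{M-1}\,\mathcal I_{\rm REM}\le\mathcal I_{\rm REM}+\frac{\ln M}{M-1}.$$

This completes the proof of Theorem 2.

So the anomalous term does obey an extremal principle when the model is varied. Independent levels are optimal, up to exponentially small terms, along the FM–PM line and at the multicritical point. Among stable models their amplitude remains optimal down to $T_c/2$. The principle cannot be extended further. By (a) and (c), every sequence with the optimal amplitude at the multicritical point is beaten at order $\sqrt N$ at each point of the FM–SG line below $T_c/2$.
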